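\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theoremA}{Theorem A}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Distortion Exponents for Zero-Delay Coding on a Real Gaussian MAC with Gains Unknown to the Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-delay distributed coding of $M\ge2$ jointly Gaussian sources, with a fixed nonsingular covariance, is studied on a real Gaussian multiple access channel whose gains are known only to the receiver. The optimal high-SNR exponent of the mean squared error is determined for two gain models. If each gain may be any number not smaller than one, the least worst-case distortion is $\SNR^{-1/(M+2)+o(1)}$. If $M=2$ and the gains are i.i.d., with a density of order $t^{\beta-1}$ near zero for some $\beta\ge2$ and a mild tail condition, the least expected distortion is $\SNR^{-\beta/(2\beta+2)+o(1)}$. This exponent is $1/3$ for Rayleigh amplitudes, and it is attained by the scalar quantizer linear coder of Floor \emph{et al.} In both models the exponent rises to $1/M$ if the encoders cooperate, know the gains, or code blocks of $M$ samples. The converses cover all measurable encoders. The first one rests on the radial projection theorem of Orponen, Shmerkin and Wang.
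\end{abstract}

\section{Introduction}

A memoryless Gaussian source can be sent at the Shannon limit over a Gaussian channel of the same bandwidth by amplifying each sample~\cite{Goblick}. This scheme has no delay, and its encoder does not need to know the channel gain. This paper asks whether both properties can be kept when $M$ separately observed sources share a Gaussian multiple access channel (GMAC) and all of them are to be reconstructed.

For two sources and known gains, Lapidoth and Tinguely~\cite{LT} found the high-SNR performance of codes of unlimited length. Floor \emph{et al.}~\cite{Floor1} then proposed two zero-delay schemes, nested quantization and the \emph{scalar quantizer linear coder} (SQLC), and later extended the second to $M$ sources~\cite{Floor2}. In these schemes the whole signal of one encoder fits between adjacent levels of another. They reach the distortion exponent $1/M$ of long codes, but they depend on a fixed hierarchy of received amplitudes. Such mappings have since been designed for fading channels~\cite{Fresnedo}. The closing section of~\cite{Floor1} raises the case of unequally attenuated sub-channels, asks whether better distributed mappings exist, and calls for bounds that take the delay constraint into account.

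The usual tools for unknown gains do not give such bounds. The outage converses behind the diversity-multiplexing tradeoff~\cite{TVZ} and the distortion exponents of fading channels~\cite{GE} hold for every code length, so they cannot detect a penalty for zero delay. At length one, equally spaced constellations keep a large minimum distance for all gains outside a small outage set~\cite{Motahari,NM}. The gains inside that set still contribute to the mean squared error, and the question is whether some other choice of mappings avoids them.

We show that no choice does, and we determine the loss in two gain models.
\begin{enumerate}
\item If only a lower bound on the gains is known, the optimal zero-delay exponent is $1/(M+2)$ for every $M\ge2$.
\item For two sources and i.i.d.\ fading of order $\beta\ge2$, as defined in Section~\ref{sec:problem}, it is $\beta/(2\beta+2)$. The SQLC with a widened guard space attains it.
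\end{enumerate}
In both models, cooperation, knowledge of the gains, or a block length of $M$ is enough to restore $1/M$. The price of distributed zero-delay operation is therefore a power of the SNR. We know of no earlier converse on this channel that separates zero-delay codes from long codes in the exponent.

The value $M+2$ has a simple heuristic explanation. With $K$ levels per source and noise level $\sigma$, the receiver sees $K^M$ points. If these are spread irregularly, a fraction of about $K^M\sigma$ have a neighbor within the noise, and confusing such neighbors causes an error of order one. Balancing this against the quantization distortion $K^{-2}$ gives $\sigma^{2/(M+2)}$. The difficulty is the converse. Encoders may spread their information over many amplitude scales, and arithmetic structure may concentrate the collisions on few points. We deal with the scales by a selection argument, and with the arithmetic structure by the radial projection theorem of Orponen, Shmerkin and Wang~\cite{OSW}, in the quantitative form given by Ren~\cite{Ren}.

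Section~\ref{sec:problem} defines the models, gives the reference bound and states the results. Section~\ref{sec:schemes} presents a discrete and a hybrid discrete-analog scheme. Section~\ref{sec:converse} proves the matching converses, and Section~\ref{sec:summary} lists open questions. Two technical steps are deferred to the Appendix.

\section{Problem statement and bounds}\label{sec:problem}

\subsection{Problem statement}

The source $x=(x_1,\dots,x_M)$, $M\ge2$, is memoryless, zero mean and Gaussian. Its covariance $C_x$ is nonsingular and stays fixed as the SNR grows. Encoder $m$ is a Borel function $f_m:\mathbb R\to\mathbb R$ with $\EE f_m(x_m)^2\le1$. The receiver observes
\begin{equation}\label{e:channel}
z=\sum_{m=1}^M h_mf_m(x_m)+n,\qquad n\sim\mathcal N(0,\sigma^2),\qquad \SNR=\sigma^{-2}.
\end{equation}
Source, noise and gains are independent. The encoders may depend on $C_x$, the SNR and the gain model, but not on $h=(h_1,\dots,h_M)$. The receiver knows $h$ and forms the conditional mean $\hat x(z,h)$. The distortion at gain vector $h$ is
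\[
D(f,h)=\frac1M\,\EE\|x-\hat x(z,h)\|^2 .
\]

\textbf{Model 1 (gains bounded from below):} All that is known is $h_m\ge1$, so the SNR is a guaranteed minimum. We consider the worst case and an average,
\[
D_{\rm w}=\inf_f\sup_{h\in[1,\infty)^M}D(f,h),\qquad D_{\rm av}=\inf_f\EE D(f,h).
\]
In the average, the variables $\ln h_m$ are independent and uniform on $[0,a\ln\SNR]$, for a fixed $a>1/2$.

\textbf{Model 2 (fading of order $\beta$):} Here $M=2$, and $h_1,h_2$ are positive and i.i.d.\ with a fixed density $p_h$. For some $\beta\ge2$ and positive constants $c,C$,
\begin{equation}\label{e:fading}
p_h(t)\ge c\,t^{\beta-1}\ \ (0<t\le1),\qquad p_h(t)\le C\,t^{\beta-1}\ \ (t>0),\qquad \EE h_1^\beta<\infty .
\end{equation}
Rayleigh and Rician amplitudes have $\beta=2$, and a Nakagami amplitude with shape parameter $\beta/2$ has order $\beta$. We put $D_{\rm f}=\inf_f\EE D(f,h)$.

Throughout, the SNR is large and $\ell=\ln\SNR$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the SNR or the encoders. All our schemes clip the sources and the estimates to $[-A,A]$, where $A=C\sqrt\ell$. This constant is chosen so that the overload event $\|x\|_\infty>A$ contributes at most $\sigma^2$ to the distortion.

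\subsection{Performance upper bound}

For given $h$, the received signal power is at most $(\sum_mh_m)^2$. Comparing the capacity with the Shannon lower bound on the rate-distortion function gives
\begin{equation}\label{e:opta}
D\ge(\det C_x)^{1/M}\Big(1+\big(\textstyle\sum_mh_m\big)^2\,\SNR\Big)^{-1/M}.
\end{equation}
This holds for any block length, even if the encoders cooperate and know $h$, provided that the power constraint holds for each $h$.

\subsection{Cooperation, known gains and short blocks}

The exponent in~\eqref{e:opta} is reached as soon as one constraint is relaxed. The construction is Shannon's digit interleaving~\cite{Shannon}, with gaps between the digits as in~\cite{TK}. It is included only for comparison.

\begin{proposition}\label{p:bench}
Each of $D_{\rm w}$, $D_{\rm av}$ and $D_{\rm f}$ becomes $\SNR^{-1/M+o(1)}$ if (i) the encoders cooperate, or (ii) they know $h$ and meet the power constraint for each $h$, or (iii) they map $M$ samples to $M$ channel uses over which $h$ is constant.
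\end{proposition}

\begin{proof}
The lower bound follows from~\eqref{e:opta}, since all gains are at most $2$ with probability at least $c\ell^{-M}$.

Fix an integer $Q\ge2$. For $x\in[-A,A]^M$, let $\xi_{m,i}$ be the $i$th base-$Q$ digit of $(x_m+A)/(3A)$, and put
\[
\psi_m(x_m)=\sum_{i\ge1}Q^{m-1}\xi_{m,i}(2Q^M)^{-i},\qquad \psi(x)=\sum_m\psi_m(x_m)\in[0,1].
\]
If the digits of $x$ and $x'$ first differ at place $i$, then $|\psi(x)-\psi(x')|\ge\frac12(2Q^M)^{-i}$ and $\|x-x'\|_\infty\le3AQ^{1-i}$. Hence $\|x-x'\|\le CA|\psi(x)-\psi(x')|^\gamma$, where $\gamma=\ln Q/\ln(2Q^M)$. From an observation $h_0\psi(x)+n$, a decoder that minimizes the distance to within $\sigma$ therefore has distortion at most $CA^2(\sigma/h_0)^{2\gamma}+\sigma^2$.

In case (i), encoder 1 sends $\psi$ and the others are silent. In case (ii), encoder $m$ sends $(h_{\min}/h_m)\psi_m$. In case (iii), encoder $m$ applies $\psi$ to its own $M$ samples and transmits alone in slot $m$. In each case $h_0\ge h_{\min}$. We have $h_{\min}\ge1$ in Model 1 and $\EE h_{\min}^{-2\gamma}<\infty$ in Model 2. Finally, $\gamma\to1/M$ as $Q\to\infty$.
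\end{proof}

\subsection{Main results}

\begin{theorem}\label{t:one}
In Model 1, for every $M\ge2$, every $\eta>0$ and all sufficiently large SNR,
\[
\SNR^{-\frac1{M+2}-\eta}\ \le\ D_{\rm av}\ \le\ D_{\rm w}\ \le\ (\ln\SNR)^{C}\,\SNR^{-\frac1{M+2}} .
\]
\end{theorem}

\begin{theorem}\label{t:two}
In Model 2, for every $\eta>0$ and all sufficiently large SNR,
\[
\SNR^{-\frac{\beta}{2\beta+2}-\eta}\ \le\ D_{\rm f}\ \le\ C(\ln\SNR)^{2}\,\SNR^{-\frac{\beta}{2\beta+2}} .
\]
The upper bound is attained by an SQLC.
\end{theorem}

\section{Distributed zero-delay schemes}\label{sec:schemes}

\subsection{Discrete scheme for Model 1}

Let $K=\lceil\sigma^{-1/(M+2)}\rceil$ and $\theta=2\sigma\sqrt\ell$. Encoder $m$ divides $[-A,A]$ into $K$ equal intervals, finds the index $i_m$ of its clipped sample, and sends a point $u_{m,i_m}\in[0,1]$. The receiver chooses the index vector whose noiseless output is closest to $z$, and returns the interval midpoints. The points must produce few collisions for all gains at once.

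\begin{lemma}\label{l:points}
The points can be chosen so that the following holds for every nonempty $I\subseteq\{1,\dots,M\}$ and every $g\in[1,\theta^{-M}]^I$. At most $C\ell^{2M}K^{|I|-2}$ pairs $i,i'\in\{1,\dots,K\}^I$ differ in every coordinate and satisfy
\begin{equation}\label{e:coll}
\Big|\sum_{m\in I}g_m\big(u_{m,i_m}-u_{m,i'_m}\big)\Big|\le(M+2)\theta .
\end{equation}
\end{lemma}

\begin{proof}
Draw the points independently and uniformly from $[0,1]$. Rounding each $g_m$ down to $1+\theta\mathbb Z$ changes the sum by at most $M\theta$. It therefore suffices to treat at most $\SNR^C$ grid vectors $g$, with the tolerance $\theta'=(2M+2)\theta$.

The probability that two points of one encoder are within $\theta'$ is at most $MK^2\theta'$, which tends to zero. Outside this event there are no pairs with $|I|=1$.

Let $|I|\ge2$, fix a grid vector, and let $N$ be the number of pairs. We use the standard high-moment method. Expand $N^k$ as a sum over lists of $k$ pairs. Given the earlier pairs in a list, at most $(2k)^{2M}$ choices of the next pair use only points that have already appeared. Any other choice contains a new point, which enters the sum once, with a coefficient of magnitude at least one. Given all other points, that pair meets the tolerance with probability at most $2\theta'$. Summing over the last pair first, we get by induction
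\[
\EE N^k\le\big((2k)^{2M}+2\theta'K^{2|I|}\big)^k .
\]
By Markov's inequality, $N$ exceeds twice the bracket with probability at most $2^{-k}$. For $k=\lceil C\ell\rceil$ with $C$ large, a union bound covers all $I$ and all grid vectors. Finally, $\theta'K^{2|I|}\le C\sqrt\ell\,K^{2|I|-M-2}\le C\sqrt\ell\,K^{|I|-2}$.
\end{proof}

\textbf{Distortion calculation:} Fix $h\in[1,\infty)^M$. Suppose that $|n|\le\theta$ and that the decoded index vector $i'$ is wrong exactly on a nonempty set $E$. Then
\[
\Big|\sum_{m\in E}h_m\big(u_{m,i_m}-u_{m,i'_m}\big)\Big|\le2\theta .
\]
Order $E$ by decreasing gain. Let $I$ be the longest initial segment in which each gain is at least $\theta$ times the preceding one, and let $h_I\ge1$ be the smallest gain in $I$. The gains in $E\setminus I$ are below $\theta h_I$. Dividing by $h_I$ gives~\eqref{e:coll} with $g_m=h_m/h_I\in[1,\theta^{-M}]$.

Both $I$ and $g$ are determined by $h$ and $E$. Each value of $(i_m)_{m\in I}$ occurs without overload with probability at most $C(A/K)^{|I|}$, and $\Pr\{|n|>\theta\}\le2\sigma^4$. Lemma~\ref{l:points} and a sum over $E$ thus bound the probability of an error without overload by $C\ell^{2M}A^MK^{-2}$. An error costs at most $4A^2$, and correct decoding costs at most $A^2K^{-2}$. Hence $D(f,h)\le\ell^CK^{-2}$ for all $h\in[1,\infty)^M$, which is the upper bound in Theorem~\ref{t:one}.

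\subsection{Hybrid discrete-analog scheme for Model 2}

We use the SQLC of~\cite{Floor1} with the parameters
\[
\Delta=\sigma^{\beta/(2\beta+2)},\qquad \alpha=\Delta^{1+2/\beta},\qquad\text{so that }\ \sigma/\alpha=\Delta .
\]
Encoder 1 clips $x_1$, divides by $A$, and rounds toward zero to a multiple of $\Delta$. Encoder 2 clips $x_2$ and multiplies by $\alpha/A$. Its signal thus fills only a small part of the space between two levels. The receiver detects the level of encoder 1, subtracts it, and rescales the remainder.

\textbf{Anomalous distortion:} The level is detected correctly if $h_2\alpha+|n|<h_1\Delta/2$. By~\eqref{e:fading}, $\Pr\{h_1\le t\}\le Ct^\beta$. The detection therefore fails with probability at most
\[
\Pr\{h_1\le4h_2\alpha/\Delta\}+\Pr\{h_1\le4|n|/\Delta\}\le C(\alpha/\Delta)^\beta+C(\sigma/\Delta)^\beta\le C\Delta^2 .
\]
This contributes at most $CA^2\Delta^2$.

\textbf{Quantization and channel distortion:} After correct detection and without overload, the error in $x_1$ is at most $A\Delta$. The error in $x_2$ is at most $A\min\{2,|n|/(\alpha h_2)\}$. Since $\beta\ge2$,
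\[
\EE\min\{1,\Delta^2/h_2^2\}\le C\Delta^\beta+C\Delta^2\int_\Delta^1t^{\beta-3}\,\ud t+\Delta^2\le C\ell\Delta^2 .
\]
The total distortion is at most $C\ell^2\Delta^2$, which is the upper bound in Theorem~\ref{t:two}.

\section{High SNR analysis of arbitrary encoders}\label{sec:converse}

We first describe each encoder by the amount of information that it places at each amplitude scale. We then bound the distortion that results when the gains bring chosen scales of different encoders to the same received level. The last step is to choose those scales.

Fix the encoders and a number $0<\eps<1/(2M+4)$. Choose an integer $T$ with $4(T+1)\le2^{\eps T}$, put $q=2^{-T}$, and let $J$ be the least integer with $q^J\le\sigma$. From now on, $c$ and $C$ may depend on $\eps$. A \emph{$j$-cell} is an interval $[iq^j,(i+1)q^j)$ with $i\in\mathbb Z$, and $j$ is its \emph{depth}.

\subsection{Reduction to a regular code}

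The following is the usual uniformization of fractal geometry, see e.g.~\cite{KS}. It is proved in Appendix~\ref{a:regular}.

\begin{lemma}\label{l:regular}
There are independent random variables $X_1,\dots,X_M$ in $[0,1]$, with densities at most $Cq^{-\eps J}$, and functions $\phi_m$ on $\{0,\dots,J\}$, with $\phi_m(0)=0$ and increments in $[0,1]$, such that $U_m=f_m(X_m)$ gives each $j$-cell probability either $0$ or $q^{\phi_m(j)}$, for $0\le j\le J$.
\end{lemma}

Let $e(x,h)$ be the squared error $\|x-\hat x(z,h)\|^2$ averaged over the noise only, and put $\tilde D(h)=\EE\,e(X,h)$. The Gaussian density is bounded below on $[0,1]^M$, so
\begin{equation}\label{e:reduce}
D(f,h)\ge c\,q^{M\eps J}\tilde D(h).
\end{equation}
We use the classical two-point bound of estimation theory, cf.~\cite{ZZ}. If the noiseless outputs for $x$ and $x'$ differ by at most $C\sigma$, then
\begin{equation}\label{e:twopoint}
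e(x,h)+e(x',h)\ge c\,\|x-x'\|^2 .
\end{equation}
Indeed, $\|x-\hat x\|^2+\|x'-\hat x\|^2\ge\frac12\|x-x'\|^2$ for every $\hat x$, and the minimum of the two output densities has integral at least $c$.

Let $d>0$ be a target, to be specified for each model. The aim is to bound $\EE\tilde D(h)$ from below by roughly $q^{2d}$.

\textbf{Quantization distortion:} Suppose that $\phi_m(J)<d$ for some $m$. Obtain $X'$ from $X$ by redrawing $X_m$ conditionally on the $J$-cell of $U_m$. The conditional density is at most $Cq^{-\eps J-d}$, so $\EE\|X-X'\|^2\ge cq^{2d+2\eps J}$. If $h_m\le2$, then~\eqref{e:twopoint} applies to this pair, and $X'$ has the same law as $X$. In both models, therefore,
\begin{equation}\label{e:coarse}
\EE\tilde D(h)\ge c\,\ell^{-1}q^{2d+2\eps J}.
\end{equation}
This is enough for both theorems. \emph{We assume from now on that $\phi_m(J)\ge d$ for all $m$.}

\textbf{Live depths:} Define
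\[
R_m(j)=\max\{d-\phi_m(j),0\}\quad(0\le j\le J),\qquad R_m(j)=0\quad(j>J).
\]
This is the part of the required resolution that encoder $m$ has still to supply below depth $j$. It is nonincreasing, falls by at most one per step, and vanishes at $J$. Given the $j$-cell of $U_m$, for $j\le J$ and every integer $w\ge0$,
\begin{equation}\label{e:cellmass}
\text{each $(j+w)$-cell has conditional probability at most }q^{R_m(j)-R_m(j+w)}.
\end{equation}
For $j+w>J$, this follows by passing to the enclosing $J$-cell.

Call the depth $j$ \emph{live} for encoder $m$ if
\[
R_m(j)-R_m(j+w)\ge\eps w\qquad\text{for }w=0,\dots,J .
\]

\begin{lemma}\label{l:live}
If $R_m(j)\ge2\eps J$, there is a live depth $j^+\in[j,J]$ with $R_m(j^+)+\eps j^+\ge R_m(j)+\eps j$. In particular, $R_m(j^+)\ge R_m(j)-\eps J$.
\end{lemma}

\begin{proof}
Let $j^+$ maximize $R_m(i)+\eps i$ over $j\le i\le J$. The two stated inequalities follow, and so does the condition for being live when $j^++w\le J$. When $j^++w>J$ and $w\le J$, the condition holds because $R_m(j^+)\ge\eps J$.
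\end{proof}

\subsection{Anomalous distortion}

For two encoders, the transmitted pairs form a set in the plane, and two of its points collide when the gain vector is nearly orthogonal to the line joining them. Many colliding pairs give a large error probability only if they are not concentrated on a few lines. The following known theorem excludes such concentration.

\begin{theoremA}[\cite{OSW}; {\cite[Theorem~1.13]{Ren}}]
Let $0<s'<s\le1$, $\eps>0$ and $C_1\ge1$. There is a constant $C_2$, depending only on these numbers, with the following property. Let $\mu,\mu'$ be probability measures on a disc of radius $C_1$ in $\mathbb R^2$, whose supports are at distance at least $1/C_1$. Suppose that, for every $r>0$, each of them gives mass at most $C_1r^s$ to every disc of radius $r$, and at most $C_1r^\eps$ to the $r$-neighborhood of every line. Then there is a Borel set $\mathcal G$ with $(\mu\times\mu')(\mathcal G)\ge3/4$ such that
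\[
\mu'\{y':(y,y')\in\mathcal G,\ \dist(y',\mathcal L)\le r\}\le C_2r^{s'}
\]
for every point $y$, every line $\mathcal L$ through $y$, and every $r>0$.
\end{theoremA}

This is the planar case of~\cite[Theorem~1.13]{Ren}, after rescaling. In the notation of that theorem, take $K$ to be a large constant, and then take $r_0$ so small that no $r_0$-tube is $K^{-1}$-concentrated. The hypothesis on lines makes this possible.

Put $\kappa=M/(M+2)$. For a vector of depths $(j_1,\dots,j_M)$, write
\[
F(w)=\sum_m\big[R_m(j_m)-R_m(j_m+w)\big].
\]

\begin{lemma}\label{l:main}
There is a constant $B\ge2$ such that the following holds for large SNR. Let $j_1,\dots,j_M\in\{0,\dots,J\}$, with $j_m$ live for at least two encoders $m$. Let $0\le v\le L\le J$ be integers, let $k$ be an encoder with $j_k+L\ge J$, and suppose that
\begin{equation}\label{e:front}
F(w)\ge\kappa w\qquad\text{for all integers }0\le w<v .
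\end{equation}
For $0<\lambda\le B$, put $h_m(g)=\lambda g_mq^{J-L-j_m}$. Then
\[
\int_{[1/B,B]^M}\tilde D(h(g))\,\ud g\ \ge\ c\,q^{2d+3\eps J+\Theta},
\]
where
\begin{equation}\label{e:Theta}
\Theta=L-\kappa v-R_k(j_k+v)-2\max_mR_m(j_m).
\end{equation}
\end{lemma}

\begin{proof}
Relabel the encoders so that $j_1$ and $j_2$ are live. Condition on the $j_m$-cell of every $U_m$. We prove the bound under each such conditional law, and the lemma follows by averaging.

Let $W_m\in[0,1)$ be the position of $U_m$ in its cell, divided by $q^{j_m}$. The $W_m$ are independent. Up to an additive constant, the noiseless output is
\[
\lambda q^{J-L}(g_1W_1+V),\qquad V=\sum_{m\ge2}g_mW_m .
\]
We restrict $g_2,\dots,g_M$ to $[1,2]$. By~\eqref{e:cellmass} and the definition of a live depth,
\begin{equation}\label{e:spread}
\text{$W_1$ and $V$ each lie in any interval of length $r\ge q^J$ with probability at most $Cr^\eps$.}
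\end{equation}
For $V$, this is seen by conditioning on $W_3,\dots,W_M$. Choose a constant $0<b\le1$ such that this probability is at most $1/6$ for $r=6b$, and put $B=1+M/b$.

If $2Mq^v>b$, then $v$ is bounded by a constant, and the assertion follows from the one for $v=0$. We may thus assume that $v=0$ or $2Mq^v\le b$.

\emph{Step 1: two separated populations.} If $v=0$, put $Y=(W_1,V)$. Otherwise let $\bar W_m$ be the left end of the $v$-cell containing $W_m$, and put
\[
Y=\Big(\bar W_1,\ \sum_{m\ge2}g_m\bar W_m\Big)+q^v\zeta ,
\]
where $\zeta$ is independent and uniform on $[0,1]^2$. Then $\|Y-(W_1,V)\|_\infty\le2Mq^v\le b$. A sample point is $\omega=(X,\zeta)$, and primes denote an independent copy. Let $o_1,o_2$ be medians of $W_1$ and $V$, and define
\[
\Omega=\{Y_1\le o_1-2b,\ Y_2\ge o_2+2b\},\qquad
\Omega'=\{Y_1\ge o_1+2b,\ Y_2\le o_2-2b\}.
\]
Each event has probability at least $(1/2-1/6)^2=1/9$. For $\omega\in\Omega$ and $\omega'\in\Omega'$, we have $2b\le W_1'-W_1\le1$ and $2b\le V-V'\le2M$. The number $g_1^*=(V-V')/(W_1'-W_1)$ therefore lies in $[2b,M/b]$. For every $g_1\in[g_1^*,g_1^*+q^L]\subset[1/B,B]$, the pair collides:
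\begin{equation}\label{e:slab}
\big|g_1(W_1-W_1')+V-V'\big|\le q^L .
\end{equation}

\emph{Step 2: removal of heavy lines.} If $v=0$, let $\mathcal G=\mathbb R^2\times\mathbb R^2$ and go to Step 3. Otherwise, Appendix~\ref{a:nonconc} shows that for all $r>0$ and all lines $\mathcal L$,
\begin{align}
\Pr\{\dist(Y,\mathcal L)\le r\}&\le Cr^\eps, \label{e:lines}\\
\int_{[1,2]^{M-1}}\Pr\{\|Y-Y'\|\le r\}\,\ud g_2\cdots\ud g_M&\le Cr^\kappa . \label{e:discs}
\end{align}
Put $s=\kappa-\eps/2$. By~\eqref{e:discs} and Markov's inequality, $\EE\|Y-Y'\|^{-s}\le C$ for a set of $(g_2,\dots,g_M)$ of measure at least $1/2$. Fix such a vector.

For a large enough constant $C$, the set $\mathcal Y=\{y:\EE\|y-Y'\|^{-s}\le C\}$ contains $Y$ with probability at least $17/18$. Intersect $\Omega$ and $\Omega'$ with $\{Y\in\mathcal Y\}$, keeping their names. Each still has probability at least $1/18$. Let $\mu,\mu'$ be the laws of $Y$ given these two events. A disc of radius $r$ that meets $\mathcal Y$ lies within $2r$ of a point of $\mathcal Y$, so it has mass at most $Cr^s$ under both laws. The supports are bounded and at least $4b$ apart, and~\eqref{e:lines} gives the condition on lines.

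Apply Theorem~A with $s'=\kappa-\eps$ to $(\mu,\mu')$ and to $(\mu',\mu)$, and intersect the two sets of pairs. This gives a set $\mathcal G$ with $(\mu\times\mu')(\mathcal G)\ge1/2$ for which the conclusion holds in both directions.

\emph{Step 3: distant source vectors.} Let $R^*=\max_mR_m(j_m)>0$. For an encoder that attains this maximum, $\phi_m(j_m)=d-R^*$, so $X_m$ has conditional density at most $Cq^{-\eps J-d+R^*}$. Put $\delta=c\,q^{\eps J+d-R^*}$. If this constant is small enough, the set
\[
H=\{(\omega,\omega')\in\Omega\times\Omega':\ (Y,Y')\in\mathcal G,\ \|X-X'\|\ge\delta\}
\]
has probability bounded below by a positive constant. Let $H(g_1)$ be the part of $H$ that satisfies~\eqref{e:slab}. By Step 1,
\begin{equation}\label{e:mass}
\int_{1/B}^B\Pr\{H(g_1)\}\,\ud g_1\ge c\,q^L .
\end{equation}

\emph{Step 4: each point has few partners.} We claim that, for $g_1\in[1/B,B]$, every section of $H(g_1)$ in either variable has probability at most
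\[
\tau=C\,q^{(\kappa-\eps)v+R_k(j_k+v)} .
\]
Fix $\omega$. Condition on $\zeta'$, on the $v$-cells of all $W'_m$, and on the values $W'_m$ for $m\ne k$. Then~\eqref{e:slab} confines $U_k'$ to an interval of length at most $2Bq^{L+j_k}\le2Bq^J$, which meets at most $C$ cells of depth $J$. By~\eqref{e:cellmass}, the conditional probability of~\eqref{e:slab} is at most $Cq^{R_k(j_k+v)}$. This bound is trivial if $j_k+v>J$. The claim follows for $v=0$.

If $v>0$, then~\eqref{e:slab} and $L\ge v$ also force $Y'$ to lie within $Cq^v$ of the line through $Y$ with normal $(g_1,1)$. Consider the event that this holds, that $\omega'\in\Omega'$, and that $(Y,Y')\in\mathcal G$. It is determined by $\zeta'$ and the $v$-cells, and its probability is at most $Cq^{(\kappa-\eps)v}$ by Step 2. Multiplying the two bounds gives $\tau$. The other variable is treated in the same way.

\emph{Step 5: conclusion.} On $H(g_1)$ the noiseless outputs differ by at most $\lambda q^J\le B\sigma$. Integrating~\eqref{e:twopoint} over $H(g_1)$ and using Step 4, we obtain
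\[
c\,\delta^2\Pr\{H(g_1)\}\le2\tau\,\EE\,e(X,h(g)).
\]
Integrate over $g_1$ using~\eqref{e:mass}, and then over the retained vectors $(g_2,\dots,g_M)$. The result is at least $c\,\delta^2q^L/\tau$. Since $\eps v\le\eps J$, this proves the lemma.
\end{proof}

\subsection{Converse for Model 1}

Take $d=J/(M+2)$, so that $Md=\kappa J$. For $\mathbf j\in\{0,\dots,J\}^M$, define
\[
L(\mathbf j)=J-\min_mj_m,\qquad
\Psi(\mathbf j)=\sum_m\big[R_m(j_m)+\eps j_m\big]-\kappa L(\mathbf j).
\]
Call $\mathbf j$ \emph{admissible} if $\Psi(\mathbf j)\ge0$ and at least two of its coordinates are live. Replacing a coordinate $j_m$ by the depth $j_m^+$ of Lemma~\ref{l:live} does not decrease $\Psi$. Since $\Psi(\mathbf 0)=0$ and $d\ge2\eps J$, admissible vectors exist.

Choose an admissible $\mathbf j$ with the largest sum of coordinates, and write $L=L(\mathbf j)$. Then
\begin{equation}\label{e:N}
\sum_mR_m(j_m)\ge\kappa L-M\eps J .
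\end{equation}
Let $v$ be the least $w\in\{1,\dots,L\}$ with $F(w)<\kappa w$, and put $v=L$ if there is none. Then~\eqref{e:front} holds. We claim that some encoder $k$ satisfies
\begin{equation}\label{e:claim}
\kappa v+R_k(j_k+v)\ge\kappa L-3M\eps J .
\end{equation}
This is clear if $v=L$. Otherwise put $j'_m=\min\{j_m+v,J\}$. Then $L(\mathbf j')=L-v$ and $F(v)<\kappa v$, so $\Psi(\mathbf j')\ge0$. If two encoders had $R_m(j'_m)\ge2\eps J$, Lemma~\ref{l:live} would give an admissible vector with a larger sum than $\mathbf j$. Hence at most one of these residuals reaches $2\eps J$. By~\eqref{e:N}, their total is at least $\kappa(L-v)-M\eps J$. The largest of them therefore satisfies~\eqref{e:claim}.

Apply Lemma~\ref{l:main} with these $\mathbf j,L,v,k$ and with $\lambda=B$. The condition $j_k+L\ge J$ holds by the definition of $L$. By~\eqref{e:N}, $\max_mR_m(j_m)\ge\kappa L/M-\eps J$. Together with~\eqref{e:claim} and $1-\kappa=2\kappa/M$, this gives
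\[
\Theta\le\Big(1-\kappa-\frac{2\kappa}M\Big)L+(3M+2)\eps J=(3M+2)\eps J .
\]
The gains $h_m(g)$ lie in $[1,B^2q^{-J}]$. For large SNR this interval is contained in $[1,\SNR^a]$, because $a>1/2$. Under the law of Model 1, the density of $g$ on $[1/B,B]^M$ is therefore at least $c\ell^{-M}$. Using~\eqref{e:reduce},
\[
\EE D(f,h)\ge c\,\ell^{-M}q^{2d+(4M+5)\eps J}.
\]
The same bound holds in the case covered by~\eqref{e:coarse}. Since $q\sigma<q^J\le\sigma$ and $\eps$ is arbitrarily small, Theorem~\ref{t:one} is proved. \qed

\subsection{Converse for Model 2}

Here only the case $v=0$ of Lemma~\ref{l:main} is needed, so Theorem~A is not used. Take
\[
d=\Big(\frac\beta{2\beta+2}+3\beta\eps\Big)J .
\]
For $0\le j\le J$, define
\[
S(j)=J-j-R_1(j)-R_2(j),\qquad \Lambda(j)=\frac2\beta\min_mR_m(j)-S(j).
\]
Thus $S(j)$ is the channel space below depth $j$ that is free to serve as a guard, and $\Lambda(j)$ measures how far it falls short. Let $j$ maximize $\Lambda$, and call the maximum $\Lambda^*$. Then $\Lambda^*\ge\Lambda(0)\ge6\beta\eps J$.

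Since $R_m(j)\le J-j$, we have $S(j)\ge-\min_mR_m(j)$, and hence $\Lambda^*\le2\min_mR_m(j)$. Both residuals therefore exceed $2\eps J$, and both encoders have a live depth at or beyond $j$. The gains are i.i.d., so we may label the encoders so that the first such depth of encoder 1 is not larger than that of encoder 2. Call the latter $j_2$. Let $j_1$ be the last live depth of encoder 1 in $[j,j_2]$, and put
\[
t=j_2-j_1,\qquad r_1=R_1(j_2),\qquad r_2=R_2(j_2).
\]

Lemma~\ref{l:live} and monotonicity give $R_2(j)-r_2\le\eps J$. We also have $R_1(j_1)-r_1\le3\eps J$ for large $J$. To see this when $t>0$, note that $R_1$ falls by at most one from $j_1$ to $j_1+1$. After that, either less than $2\eps J$ remains, or Lemma~\ref{l:live} reaches a live depth, necessarily beyond $j_2$, with a loss of at most $\eps J$.

Since $R_1(j)-R_1(j_1)\le j_1-j$, these two bounds give $S(j)\ge S(j_2)+t-4\eps J$. Moreover, $\min_mR_m(j)\le r_2+\eps J$. Hence
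\begin{equation}\label{e:t}
t\le\frac2\beta r_2-S(j_2)-\Lambda^*+5\eps J .
\end{equation}
The maximality of $\Lambda^*$ gives
\begin{equation}\label{e:S}
S(j_2)\ge\frac2\beta\min\{r_1,r_2\}-\Lambda^* .
\end{equation}

Apply Lemma~\ref{l:main} to $(j_1,j_2)$ with $v=0$, $k=2$, $L=J-j_2$ and $\lambda=1/B$. The gains are $h_1=g_1q^t/B$ and $h_2=g_2/B$, and both are at most one. By~\eqref{e:fading}, the density of $g$ on $[1/B,B]^2$ is at least $cq^{\beta t}$. Therefore
\[
\EE\tilde D(h)\ge c\,q^{2d+3\eps J+\beta t+\Theta}.
\]
Since $L=S(j_2)+r_1+r_2$ and $R_1(j_1)\ge r_1$, we have $\Theta\le S(j_2)+r_1-2\max\{r_1,r_2\}$. Inserting~\eqref{e:t} and then~\eqref{e:S},
\begin{align*}
\beta t+\Theta
&\le2r_2+r_1-2\max\{r_1,r_2\}-(\beta-1)S(j_2)-\beta\Lambda^*+5\beta\eps J\\
&\le\Big[2r_2+r_1-2\max\{r_1,r_2\}-\Big(2-\frac2\beta\Big)\min\{r_1,r_2\}\Big]-\Lambda^*+5\beta\eps J .
\end{align*}
Because $\beta\ge2$, the bracket is at most $r_2-\max\{r_1,r_2\}\le0$. Since $\Lambda^*\ge6\beta\eps J$, it follows that $\beta t+\Theta\le0$. Combining this with~\eqref{e:reduce}, and including the case~\eqref{e:coarse}, we obtain
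\[
\EE D(f,h)\ge c\,\ell^{-1}q^{2d+5\eps J}.
\]
As $\eps$ is arbitrarily small, Theorem~\ref{t:two} is proved. \qed

\subsection{Comparison and extension}

The two optimal schemes treat collisions differently. In Model 2 a large gain ratio is improbable, so the SQLC can keep its amplitude hierarchy by paying for a guard space. In Model 1 the gains can undo any hierarchy. The discrete scheme then gives all encoders the same amplitude range and keeps the received constellation sparse.

The converses use only two facts about the source and the encoders: the source density is bounded below on a cube, and the second moments of the encoders are bounded by a constant. They therefore also hold under the constraint on total power used in~\cite{Floor1}. Time sharing does not help either. If the total power averages at most $M$ over time, it is at most $2M$ during half of the time, and the gain-averaged bounds apply at each of those instants.

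\section{Summary and future research}\label{sec:summary}

For Gaussian sources with a fixed nonsingular covariance on a real GMAC, we determined the optimal zero-delay distortion exponent in two models where only the receiver knows the gains. It is $1/(M+2)$ when the gains are only bounded from below, and $\beta/(2\beta+2)$ for two sources with fading of order $\beta\ge2$. Both values are smaller than the exponent $1/M$ obtained with cooperation, with known gains, or with blocks of $M$ samples. In the fading model, no distributed zero-delay mapping improves on the exponent of the SQLC.

The results concern exponents only, and the constants in the converses are too weak to be useful at moderate SNR. They do not cover a correlation that tends to one as the SNR grows. The exponent remains open for fading with $M\ge3$ or $\beta<2$, for narrower gain ranges in Model 1, and for block lengths strictly between $1$ and $M$. Complex channels would need a different argument, since Theorem~A has no literal complex analogue: a subset of $\mathbb R^2\subset\mathbb C^2$ determines only real slopes.

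\appendices

\section{Proof of Lemma~\ref{l:regular}}\label{a:regular}

Fix $m$. Define the mass of a cell as the Lebesgue measure of its preimage under $f_m$ in $[0,1]$. The power constraint gives $\int_0^1f_m^2\le C$. By Markov's inequality, some $0$-cell has mass at least a constant $c_0>0$, and we keep only that cell.

Discard its $J$-cells of mass below $c_0q^J/2$. This leaves mass at least $c_0/2$. Sort the remaining $J$-cells into at most $CJ$ classes, within each of which the masses differ by at most a factor of two. Keep the heaviest class, and shrink its preimages to a common measure. A mass of at least $c/J$ remains.

Now proceed through $j=J-1,\dots,0$. At stage $j$, all surviving $(j+1)$-cells have equal mass. Classify the surviving $j$-cells by their number of surviving $(j+1)$-cells, rounded down to a power of two. There are at most $T+1$ classes. Keep the heaviest class, and prune each of its cells to exactly that power of two. This retains at least the fraction $1/(2T+2)$ of the mass and does not alter the interior of any surviving $(j+1)$-cell.

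The final subset of $[0,1]$ has measure at least $cJ^{-1}(2T+2)^{-J}\ge cq^{\eps J}$. Let $X_m$ be uniform on it, independently over $m$, and let $q^{-\phi_m(j)}$ be the number of surviving $j$-cells. These cells have equal mass, and each contains between $1$ and $1/q$ surviving $(j+1)$-cells when $j<J$. \qed

\section{Proof of~\eqref{e:lines} and~\eqref{e:discs}}\label{a:nonconc}

Both bounds are trivial for $r>1$.

\textbf{Lines:} Let $r\ge q^v$. If $\dist(Y,\mathcal L)\le r$, then $(W_1,V)$ is within $Cr$ of $\mathcal L$. One component of the unit normal of $\mathcal L$ has magnitude at least $1/\sqrt2$. Given the other coordinate, the corresponding coordinate of $(W_1,V)$ is confined to an interval of length $Cr$. The two coordinates are independent, so~\eqref{e:spread} gives~\eqref{e:lines}.

If $r<q^v$, the point $(W_1,V)$ must be within $Cq^v$ of $\mathcal L$, and $\zeta$ must then fall in a strip of width $2r/q^v$. The probability is at most $Cq^{\eps v}\,r/q^v\le Cr^\eps$.

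\textbf{Discs:} Put $\Xi=\max_m|W_m-W'_m|$. By~\eqref{e:cellmass}, \eqref{e:front} and the monotonicity of $F$,
\[
\Pr\{\Xi\le q^i\}\le3^Mq^{F(i)}\le Cq^{\kappa i},\qquad 0\le i\le v .
\]
For $0\le w\le v$, the event $\|Y-Y'\|\le q^w$ implies
\begin{equation}\label{e:near}
|W_1-W_1'|\le Cq^w\quad\text{and}\quad|V-V'|\le Cq^w .
\end{equation}
Given $W$ and $W'$, the set of $(g_2,\dots,g_M)\in[1,2]^{M-1}$ for which~\eqref{e:near} holds has measure at most $\min\{1,Cq^w/\Xi\}$. If the maximum in $\Xi$ is attained at $m=1$, this follows from the first inequality. Otherwise it follows from the second, by varying the corresponding $g_m$.

Split according to whether $q^{i+1}<\Xi\le q^i$ for some $i<w$, or $\Xi\le q^w$. Since $\kappa<1$, the probability of~\eqref{e:near}, averaged over the gains, is at most
\[
C\sum_{i=0}^wq^{\kappa i}q^{w-i}\le Cq^{\kappa w}.
\]
This proves~\eqref{e:discs} for $r\ge q^v$. If $r<q^v$, then~\eqref{e:near} must hold with $w=v$, and $\zeta$ must fall in a disc of radius $r/q^v$. The averaged probability is at most $Cq^{\kappa v}(r/q^v)^2\le Cr^\kappa$. \qed

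\section*{Note on attribution}
The averaging over gains in Appendix~\ref{a:nonconc} is Kaufman's energy argument for projections (R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, 1968). The idea of selecting scales from a branching profile follows~\cite{KS}.

\end{document}
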